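\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{hyperref}
\usepackage{palatino}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\FF{\mathbb{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\code}{code}

\title{Efficient simulation of Turing machines by recurrent neural networks\\ with smooth non-affine activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a finite recurrent neural network can simulate any Turing machine with quadratic slowdown, provided that its activation function is $C^2$ and not affine on some interval. For $\tanh$ and the logistic function, where the previously known simulations have at least exponential slowdown, the weights can be taken rational. The network reads one input bit per time step and gives its answer with a fixed margin.

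As a consequence, we determine the power of these networks in polynomial time. They decide exactly the languages in $\mathrm{P}$ when the weights are rational, and exactly those in $\mathrm{P/poly}$ when the weights are real.
\end{abstract}

\section{Introduction}

The complexity theory of recurrent neural networks was developed for a piecewise linear activation function, while the classical recurrent network uses $\tanh$ or the logistic function. A question going back to the 1990s is whether these smooth networks can also simulate Turing machines in polynomial time. We answer it affirmatively, and we show that among $C^2$ activations the only exceptions are the affine functions. We know of no earlier polynomial time simulation for either of the two standard sigmoids.

\subsection{Simulation of Turing machines}

Siegelmann and Sontag \cite{SS95} proved that a finite network with rational weights and activation $\min(1,\max(0,x))$ simulates any Turing machine in linear time. They store a stack in the digits of a real number. The linear part of the activation moves these digits without error, and the flat parts provide exact Boolean values. An analytic sigmoid has neither, and approximating the network with a fixed accuracy protects only a bounded number of digits.

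Kilian and Siegelmann \cite{KS} proved that networks with the standard sigmoid are nevertheless Turing universal, and Koiran \cite{Koiran} treated another family of activations. These simulations rely on counters and have at least exponential overhead; see the survey \cite{SO}. Efficient analytic simulations are known in other models, namely closed-form maps on unbounded domains \cite{KM,GCB} and polynomial differential equations \cite{BGP}. They use exact arithmetic on unbounded quantities, which a finite sigmoidal network does not have.

In Theorem \ref{t:main} we simulate $T$ steps of a machine on an input of length $n$ in $O((n+T+1)^2)$ steps of a network. The network depends on the machine and on the activation, but not on $n$ or $T$.

\subsection{Non-affine activations and relative errors}

Our starting point is the work of Constantinescu and Popescu \cite{CP}, who show that deep feedforward networks are dense for every continuous non-affine activation. Their argument obtains monomials from difference quotients in the weights, as in \cite{LLPS,Pinkus}, and reaches arbitrary degrees by composing layers. Related approximations of the identity and of the square appear in \cite{KL}.

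A recurrent network has fixed weights, so we cannot pass to the limit in a difference quotient. However, suitable difference quotients compute monomials with a small \emph{relative} error, and composition preserves this property. A fixed network therefore becomes arbitrarily accurate on small signals. We store the stacks at a scale $r$, where one time step causes an error $O(r^2)$, and we reduce $r$ by a constant factor after each simulated step. To read a symbol we amplify a signal from size $r$ to size $1$. This takes $O(\log(1/r))$ time steps, and the same delay serves as the clock.

We borrow three further ideas. The Cantor set encoding of stacks comes from \cite{SS95}. Relaxing two banks of registers alternately towards their targets is an idea of Branicky \cite{Branicky}. Our control unit resembles the heteroclinic and excitable networks used for finite state computation in \cite{AP}.

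\subsection{Polynomial time computation}

For the piecewise linear activation, polynomial time networks decide the class $\mathrm{P}$ with rational weights \cite{SS95} and the class $\mathrm{P/poly}$ with real weights \cite{SS94}. The upper bound in \cite{SS94} applies to a wide class of Lipschitz systems. In Theorem \ref{t:classes} we prove the matching lower bounds for smooth activations.

\section{Approximation with relative error}\label{s:rel}

A \emph{recurrent network} with activation $\sigma:\RR\to\RR$ is a system
\[
h(t+1)=\sigma\big(Wh(t)+Vu(t)+\theta\big),\qquad y(t)=\omega^Th(t),\qquad t=0,1,2,\ldots,
\]
where $h(t)\in\RR^N$ and $\sigma$ acts on each coordinate. Its \emph{parameters} are the entries of $W,V,\theta,\omega$ and of the initial state $h(0)$. None of them depends on the input. A binary word $w=w_0\ldots w_{n-1}$ is presented on a validation line and a data line:
\[
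u(t)=(v(t),d(t))=(1,w_t)\quad\text{for }t<n,\qquad u(t)=(0,0)\quad\text{for }t\ge n.
\]

\begin{defn}\label{d:accept}
The network \emph{accepts $w$ by time $t$} if $y(s)\ge-1/4$ for all $s$ and $y(s)\ge3/4$ for all $s\ge t$. It \emph{rejects $w$ by time $t$} if the same holds for $-y$. It is \emph{silent} on $w$ if $|y(s)|\le1/4$ for all $s$. It \emph{decides} a language if it accepts the words of the language and rejects all the others.
\end{defn}

We work under the following local condition.

\begin{ass}\label{A:1}
The function $\sigma$ is $C^2$ on an open set $\Omega\subset\RR$, and $\sigma''$ does not vanish identically on $\Omega$.
\end{ass}

Fix rational points $\theta_0,\theta_1\in\Omega$ with $\sigma'(\theta_0)\ne0$ and $\sigma''(\theta_1)\neq0$. Let $\FF$ be any subfield of $\RR$ which contains $\sigma'(\theta_0)$.

A \emph{block of depth $L$} is a feedforward network with $L$ hidden layers and parameters in $\FF$, whose outputs are linear combinations of the neurons in the last hidden layer. Blocks can be composed, and blocks of equal depth can be placed side by side and combined linearly. For rational $\nu>0$ and $q\ne0$ we have the following blocks of depth one:
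\begin{align*}
\iota(\xi)&=\frac{\sigma(\theta_0+\nu\xi)-\sigma(\theta_0)}{\nu\sigma'(\theta_0)},\\
m(\xi,\zeta)&=\frac{\sigma(\theta_1+\nu\xi+\nu\zeta)-\sigma(\theta_1+\nu\xi)-\sigma(\theta_1+\nu\zeta)+\sigma(\theta_1)}{\nu^2q}.
\end{align*}
The constants $\sigma(\theta_0)$ and $\sigma(\theta_1)$ are produced by neurons with zero incoming weights. On any given bounded set and for small $\nu$,
\[
\iota(\xi)=\xi\int_0^1\frac{\sigma'(\theta_0+s\nu\xi)}{\sigma'(\theta_0)}\,ds,\qquad
m(\xi,\zeta)=\xi\zeta\int_0^1\!\!\int_0^1\frac{\sigma''(\theta_1+s\nu\xi+s'\nu\zeta)}{q}\,ds\,ds'.
\]
Thus $\iota$ and $m$ compute the identity and the product with a relative error as small as we wish, if $\nu$ is small and $q$ is close to $\sigma''(\theta_1)$. For fixed $\nu$ and $q$ we also have
\begin{equation}\label{e:exact}
\iota(0)=0,\qquad \iota(\xi)=\xi+O(\xi^2)\ \text{ as }\xi\to0,\qquad m(0,\zeta)=0\ \text{ for every }\zeta\in\RR.
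\end{equation}

The next statement is the version of the density theorem of \cite{CP} that we need.

\begin{prop}\label{p:rel}
Let $B\subset\RR^p$ be compact, let $f\in C(B)$, and let $P$ be a monomial, possibly equal to $1$. For every $\delta>0$ and every sufficiently large $L$, there is a block of depth $L$ which equals $(f+\eta)P$ on $B$, for some function $\eta$ with $|\eta|\le\delta$.
\end{prop}

\begin{proof}
Choose a polynomial $\sum_\alpha f_\alpha\xi^\alpha$ with rational coefficients which is within $\delta/2$ of $f$ on $B$. Let $L$ exceed the degrees of all the monomials $\xi^\alpha P$ that occur. To compute one of them, start from $1$ and use $m$ to multiply by one factor in each layer. Use $\iota$ to carry the remaining factors and to fill the remaining layers.

There are finitely many operations, and their exact values lie in a bounded set. Hence the result is $(1+\eta_\alpha)\xi^\alpha P$, where $\sup_B|\eta_\alpha|$ can be made arbitrarily small. The linear combination of these blocks with coefficients $f_\alpha$ equals $P\sum_\alpha f_\alpha(1+\eta_\alpha)\xi^\alpha$, which has the required form.
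\end{proof}

We need one more block, which will read the input. Fix a small rational $\nu_0>0$ such that $\theta_1+\nu_0\in\Omega$ and
\[
\gamma:=\sigma'(\theta_1+\nu_0)-\sigma'(\theta_1)\neq0,
\]
and put
\[
G(v,\xi)=\sigma(\theta_1+\nu_0v+\xi)-\sigma(\theta_1+\nu_0v)-\sigma(\theta_1+\xi)+\sigma(\theta_1).
\]
Then
\begin{equation}\label{e:gate}
G(0,\xi)=0,\qquad G(1,\xi)=\gamma\xi+O(\xi^2).
\end{equation}
We call a linear form \emph{admissible} if its coefficients belong to $\FF+\FF\gamma+\FF\gamma^2$. The blocks $\iota(\iota(\xi))$, $\iota(G(1,\xi))$ and $G(1,G(1,\xi))$ have linear parts $\xi$, $\gamma\xi$ and $\gamma^2\xi$. So for every admissible $\ell$, some block of depth two computes $\ell(x)+O(|x|^2)$ near $0$. Here and below, $|\cdot|$ is the maximum norm.

\section{Register programs and their dynamics}\label{s:dyn}

\subsection{The dynamical system}

A \emph{register program} has finitely many real registers $x=(x_0,x_1,\ldots)$ and finitely many instructions. Each instruction $I$ is of one of two kinds.
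\begin{enumerate}
\item An \emph{assignment} $x_i:=\ell_I(x)$, where $\ell_I$ is admissible and does not involve $x_i$. It is followed by a prescribed instruction.
\item A \emph{test} of a register. It changes no register, and it is followed by one of two prescribed instructions, according to the sign of the tested register.
\end{enumerate}
We distinguish a starting instruction $I_0$, an accepting instruction $I_+$ and a rejecting instruction $I_-$.

To each instruction $I$ we attach three \emph{nodes} $(I,1),(I,2),(I,3)$. Every node $a$ has two successors $a^+$ and $a^-$, which may coincide. They are given by
\[
(I,1)^\pm=(I,2),\qquad (I,2)^\pm=(I,3),\qquad (I,3)^\pm=(I',1),
\]
where $I'$ is the instruction that follows $I$, for the sign $\pm$ if $I$ is a test. This directed graph has no cycles of length one or two. The \emph{seed} $s_a$ of a node $a$ is the tested register if $a=(I,3)$ and $I$ is a test. In all other cases it is the register $x_0$.

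Each node carries a real variable $z_a$. Let $\chi(s)=\min(1,\max(0,8s-1))$, so that $\chi(s)=0$ for $s\le1/8$ and $\chi(s)=1$ for $s\ge1/4$. The \emph{gain} of a node $b$ is the continuous function
\[
\Gamma_b(z)=\min\Big(2,\frac1{|z_b|}\Big)\cdot
\max\Big(\chi(|z_b|),\max_{(a,\eps):\,a^\eps=b}\chi(\eps z_a)\Big)\cdot
\Big(1-\max_{\eps=\pm}\chi\big(|z_{b^\eps}|/2\big)\Big).
\]
The first factor is $2$ at $z_b=0$, and an empty maximum is $0$. The second factor says that $b$ is \emph{excited} by itself or by a predecessor of the appropriate sign. The third says that $b$ is \emph{inhibited} by its successors.

We add two output variables $o_+,o_-$ and consider the following system, in which a prime denotes the value at the next step:
\begin{align}
x_i'&=x_i+\frac12\sum_{I\text{ assigns to }x_i}(1+\eta)\,z_{(I,3)}^2\,\big(\ell_I(x)-x_i\big)+e_i,\label{e:x}\\
z_a'&=\big(\Gamma_a(z)+\eta\big)z_a+(1+\eta)s_a,\label{e:z}\\
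o_\pm'&=\chi\big(\max(o_\pm,z_{(I_\pm,1)})\big)+\eta.\label{e:o}
\end{align}
Each occurrence of $\eta$ stands for an arbitrary number in $[-\delta,\delta]$, which may change at every step, and $|e_i|\le K|x|^2$. We require these equations only on a domain
\begin{equation}\label{e:dom}
|x|\le r_*,\qquad |z|\le2,\qquad |o|\le2.
\end{equation}

\begin{prop}\label{p:block}
For every register program and every $\delta>0$, there are $K,r_*>0$ and a block $\Phi$ whose outputs on \eqref{e:dom} have the form of the right-hand sides of \eqref{e:x}--\eqref{e:o}, with the first term $x_i$ of \eqref{e:x} omitted.
\end{prop}

\begin{proof}
Proposition \ref{p:rel} applies to each term of \eqref{e:z} and \eqref{e:o}. For a term of \eqref{e:x}, use two layers to compute $\ell_I(x)-x_i+O(|x|^2)$, while carrying $z_{(I,3)}$ with $\iota$. Then use $m$ to multiply twice by $z_{(I,3)}$. The relative errors give the factor $1+\eta$, and the quadratic remainder goes into $e_i$. Finally, equalize the depths with $\iota$.
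\end{proof}

For the rest of this section we fix $M\ge1$ and take
\begin{equation}\label{e:delta}
\delta=10^{-3}M^{-2}.
\end{equation}
The constants in $O(\cdot)$, and the meaning of ``$r$ is small'', depend only on the program, $M$, $K$ and $r_*$. We call a number \emph{high} if it lies in $[1-2\delta,1+2\delta]$.

\subsection{Passing control to the next node}

\begin{prop}\label{p:hand}
Let $r>0$ be small, let $\eps_a,\eps_b,\eps_c$ be signs, and let $b=a^{\eps_a}$ and $c=b^{\eps_b}$. Suppose that at time $t_0$
\[
\eps_az_a\text{ is high},\qquad \eps_bz_b\ge0,\qquad |z_e|\le r^{1/2}\ \text{ for all nodes }e\ne a.
\]
Suppose also that, from time $t_0$ until the time $t_1$ below,
\begin{equation}\label{e:H}
|x|\le2Mr,\qquad \eps_bs_b\ge\frac r{2M},\qquad \eps_cs_c\ge\frac r{2M}.
\end{equation}
Then at some time $t_1=t_0+O(\log(1/r))$,
\[
\eps_bz_b\text{ is high},\qquad \eps_cz_c\ge0,\qquad |z_e|\le r^{3/4}\ \text{ for all nodes }e\ne b.
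\]
Between $t_0$ and $t_1$ we have $|z|\le1+2\delta$, and $|z_e|\le r^{1/2}$ for $e\ne a,b$. Moreover, $\eps_az_a$ is high during at least the first $\log_3(r^{-1/2}/8)$ steps.
\end{prop}

\begin{proof}
All estimates are proved by induction on time, and those for $z(t)$ use \eqref{e:H} only at times before $t$. The seed term in \eqref{e:z} has modulus at most $2.1Mr$. For small $r$ we have $\delta(1+2\delta)+2.1Mr\le2\delta$. Since $\Gamma_e|z_e|\le1$, the bound $|z|\le1+2\delta$ is preserved. For the same reason, if $\Gamma_e|z_e|=1$, then $z_e'$ has the sign of $z_e$ and $|z_e'|$ is high.

\emph{First phase.} Let $t'$ be the first time after $t_0$ at which $|z_b|>1/8$. Before $t'$ we have $\Gamma_a=1/|z_a|$, $\Gamma_b=2$, and $\Gamma_e=0$ for $e\ne a,b$. Here we use that $a$ is not a successor of $b$. Hence $\eps_az_a$ stays high, and for $t_0+j\le t'$,
\begin{equation}\label{e:off}
|z_e(t_0+j)|\le\min\big(r^{1/2},\ \delta^jr^{1/2}+3Mr\big),\qquad e\ne a,b.
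\end{equation}
For $j\ge1$ in the same range,
\[
1.9^{\,j-1}\frac r{3M}\le\eps_bz_b(t_0+j)\le3^jr^{1/2}.
\]
It follows that
\[
\log_3(r^{-1/2}/8)\le t'-t_0=O(\log(1/r)).
\]
As $\delta\le1/9$, \eqref{e:off} gives $|z_e|\le4Mr$ for $e\ne a,b$ at the times $t'-1$ and $t'$. In particular,
\[
\eps_cz_c(t')\ge(1-\delta)\frac r{2M}-4\delta Mr>0.
\]

\emph{Second phase.} Put $J=\lceil\log(1/r)/\log(1/\delta)\rceil$ and $t_1=t'+4+J$. We verify the following four assertions together on $[t',t_1]$.

(i) \emph{We have $|z_c|\le r^{3/4}$, and $|z_e|\le4Mr$ for $e\ne a,b,c$.} Gains are at most $2$, so $|z_c(t'+j)|\le4Mr\,3^j$. Since $\delta\le3^{-5}$, we have $3^J\le3r^{-1/5}$, which gives the first bound. By (ii) and (iii), no node outside $\{a,b,c\}$ is excited, which gives the second.

(ii) \emph{We have $\eps_bz_b>1/8$ throughout. This number is at least $1/2$ from time $t'+3$ on, and it is high from time $t'+4$ on.} By (i), $b$ is not inhibited. As long as $|z_b|$ has not exceeded $1/4$, the node $a$ is not inhibited either, so $\eps_az_a$ stays high and excites $b$ fully. Once $|z_b|\ge1/4$, the node $b$ excites itself fully. Thus $\Gamma_b=\min(2,1/|z_b|)$ at all these times. Hence $\eps_bz_b$ grows by a factor of at least $1.9$ at each step until it reaches $1/2$, and it is high from the following step on.

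(iii) \emph{We have $\eps_az_a\ge-2\delta$ throughout, $|z_a|\le2\delta$ from time $t'+4$ on, and $|z_a(t_1)|\le r^{3/4}$.} If $\eps_az_a\ge0$, then $\eps_az_a'\ge-2\delta$, because $\Gamma_a\ge0$. If $-2\delta\le\eps_az_a<0$, then $a$ is not excited, by (i) and because $b$ is not a predecessor of $a$. In that case $|z_a'|\le2\delta$. From time $t'+3$ on, $b$ inhibits $a$ fully, so $\Gamma_a=0$. This gives the second bound, and also $|z_a(t_1)|\le2\delta^J+3Mr\le r^{3/4}$.

(iv) \emph{We have $\eps_cz_c\ge0$.} At the times $t',\ldots,t'+3$ we have $|z_c|\le108Mr$. Therefore, by \eqref{e:delta},
\[
\eps_cz_c'\ge(1-\delta)\frac r{2M}-108\,\delta Mr>0.
\]
From time $t'+4$ on, $b$ excites $c$ fully. The node $c$ is not inhibited, since $b$ is not a successor of $c$ and all other nodes are small. So $\Gamma_c=2$, and the sign is preserved.

At time $t_1$ these assertions give the conclusion.
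\end{proof}

\subsection{Executing one instruction}

We say that the system is \emph{ready for $I$ with tolerance $s$} if $z_{(I,1)}$ is high, $z_{(I,2)}\ge0$, and $|z_e|\le s$ for all $e\ne(I,1)$.

\begin{prop}\label{p:instr}
Let $r>0$ be small, and let the system be ready for $I$ with tolerance $r^{1/2}$. Denote by $x^{\rm old}$ the current registers. Let $x^{\rm new}$ and $I'$ be the registers and the next instruction obtained by executing $I$ exactly. Assume that
\[
|x^{\rm old}|,\ |x^{\rm new}|\le Mr,\qquad x_0^{\rm old},\ x_0^{\rm new}\ge r/M.
\]
If $I$ is a test, assume also that the tested register has modulus at least $r/M$.

Then after $O(\log(1/r))$ steps the system is ready for $I'$ with tolerance $r^{3/4}$, and
\[
x=x^{\rm new}+O(r^{5/4}).
\]
In the meantime, $|z_e|\le r^{1/2}$ for every node $e$ other than $(I,1),(I,2),(I,3),(I',1)$.
\end{prop}

\begin{proof}
We apply Proposition \ref{p:hand} three times, with $a=(I,1)$, $a=(I,2)$ and $a=(I,3)$. We check its hypothesis \eqref{e:H} by a simultaneous induction on time.

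Suppose that \eqref{e:H} has held so far. Then only $O(\log(1/r))$ steps have passed, and $z_{(\tilde I,3)}^2\le r$ for all instructions $\tilde I\ne I$. In \eqref{e:x}, these instructions and the term $e_i$ contribute $O(r^2)$ per step. Hence every register to which $I$ does not assign has moved by $O(r^2\log(1/r))$.

If $I$ assigns to $x_i$, it follows that $\ell_I(x)=x_i^{\rm new}+O(r^2\log(1/r))$, since $\ell_I$ does not involve $x_i$. Therefore
\begin{equation}\label{e:relax}
x_i'-x_i^{\rm new}=(1-\kappa)(x_i-x_i^{\rm new})+O(r^2\log(1/r)),\qquad
\kappa=\tfrac12(1+\eta)z_{(I,3)}^2\in[0,1].
\end{equation}
For either kind of instruction, the next value of $x$ is thus within $O(r^2\log^2(1/r))$ of the segment from $x^{\rm old}$ to $x^{\rm new}$. For small $r$ this gives $|x|\le2Mr$ and $x_0\ge r/(2M)$. A tested register keeps its sign and has modulus at least $r/(2M)$. So \eqref{e:H} continues to hold, and control passes to the correct instruction $I'$.

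It remains to estimate the target of an assignment. In the third application of Proposition \ref{p:hand}, $z_{(I,3)}$ is high for at least $\log_3(r^{-1/2}/8)$ steps. At each of them $1-\kappa\le3^{-1/2}$, and at all other steps $1-\kappa\le1$. By \eqref{e:relax}, the final error is at most
\[
2Mr\,(8r^{1/2})^{1/2}+O(r^2\log^2(1/r))=O(r^{5/4}).\qedhere
\]
\end{proof}

\section{Simulation of Turing machines}\label{s:main}

We can now prove the main result.

\begin{thm}\label{t:main}
Let $\sigma$ satisfy Assumption \ref{A:1}, and let $\mathcal M$ be a deterministic multitape Turing machine. There are a recurrent network with activation $\sigma$ and parameters in $\FF$, and a constant $C$, such that the following holds for every $n$ and every binary word $w$ of length $n$.
\begin{enumerate}
\item If $\mathcal M$ accepts (rejects) $w$ in $T$ steps, then the network accepts (rejects) $w$ by time $C(n+T+1)^2$.
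\item If $\mathcal M$ does not halt on $w$, then the network is silent on $w$.
\end{enumerate}
\end{thm}

\begin{proof}
We replace $\mathcal M$ by a machine with a finite control and $p$ binary stacks. Initially the first stack contains $w$, with the last symbol on top, and the others are empty. In one step the machine inspects the tops of the stacks and changes its state. On each stack it also pushes a symbol, pops an existing symbol, or does nothing. With two stacks for each tape and some auxiliary stacks, it reaches its accepting or rejecting state in $O(n+T+1)$ steps. We let it idle in that state forever.

\medskip
\emph{Step 1. The encoding.} Since $\gamma\ne0$, we can choose rational numbers $A_1,A_2,A_3$ such that, with $\lambda=1-A_1\gamma$ and $\mu=1-A_2\gamma$,
\[
10^{-6}\le\lambda\le2\cdot10^{-6},\qquad
\beta:=\frac\mu\lambda\in\Big[\frac19,\frac18\Big],\qquad
g:=\frac{A_3\gamma}\lambda\in[0.99,1.01].
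\]
These choices give
\begin{equation}\label{e:rates}
(2\lambda)^{1/4}\le\beta/2.
\end{equation}
Put $\rho=\lambda\mu$ and $M=2/\rho$, and define $\delta$ by \eqref{e:delta}.

The empty stack has code $0$. The stack $sS$, with the symbol $s\in\{0,1\}$ on top of $S$, has
\[
\code(sS)=g(1+s)+\beta\code(S).
\]
The code lies in $[0.99,1.3]$ if the top symbol is $0$, and in $[1.98,2.31]$ if it is $1$. So comparisons with $1/2$ and $5/3$ determine the top of a stack, or show that it is empty, with a margin of at least $0.3$.

\medskip
\emph{Step 2. The program.} The registers are $x_0,\ldots,x_p$, a second bank $\bar x_0,\ldots,\bar x_p$, and a test register $\tau$. As before, $x$ denotes the vector of all registers. The ratio $x_j/x_0$ represents the code of stack $j$. To each state of the stack machine we attach the following \emph{cycle} of instructions.
\begin{enumerate}
\item[(a)] For each $j\ge1$, assign $\tau:=x_j-\frac12x_0$ and test $\tau$. Then assign $\tau:=x_j-\frac53x_0$ and test $\tau$. The branch reached by these tests determines the move of the machine.
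\item[(b)] Assign $\bar x_0:=\rho x_0$, and for each $j\ge1$ assign
\[
\bar x_j:=\begin{cases}
\rho\,\big(\beta x_j+g(1+s)x_0\big)&\text{to push }s,\\
\rho\beta^{-1}\big(x_j-g(1+s)x_0\big)&\text{to pop }s,\\
\rho\, x_j&\text{to leave the stack unchanged.}
\end{cases}
\]
\item[(c)] Assign $x_j:=\bar x_j$ for $j=0,\ldots,p$, and then $\tau:=0$. Go to the cycle of the next state.
\end{enumerate}
All these forms are admissible, because
\[
\rho=\lambda\mu,\qquad\rho\beta=\mu^2,\qquad\rho\beta^{-1}=\lambda^2,\qquad
\rho g=\mu A_3\gamma,\qquad\rho\beta^{-1}g=\lambda A_3\gamma.
\]
We let $I_0,I_+,I_-$ be the first instructions in the cycles of the initial, accepting and rejecting states.

\medskip
\emph{Step 3. The network.} Take the block $\Phi$ of Proposition \ref{p:block} for this program, with $\delta/10$ in place of $\delta$, and call its depth $L-1$. We arrange the neurons in a ring of $L$ layers. Each layer reads the preceding layer and the current input $(v,d)$, and layer $1$ reads layer $L$. The variables $(x,z,o)$ will be linear combinations of the neurons of layer $L$. The ring contains three parallel parts, which share no neurons.

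The first part carries the registers through all $L$ layers. Each layer applies
\begin{equation}\label{e:read}
\begin{aligned}
x_0&\mapsto\iota(x_0)-A_1G(v,x_0),\\
x_1&\mapsto\iota(x_1)-A_2G(v,x_1)+A_3\big(G(v,x_0)+G(d,x_0)\big),
\end{aligned}
\end{equation}
and applies $\iota$ to the other registers.

The second part computes $\Phi(x,z,o)$ in the first $L-1$ layers. It also takes the value of $1-v$ seen by layer $1$ and carries it through these layers with $\iota$. Call the result $k_v$. Layer $L$ computes $m(k_v,\Phi_i)$ for every output $\Phi_i$ of $\Phi$.

The third part takes the value of $v$ seen by layer $1$ and carries it through all $L$ layers with $\iota$.

The new value of each variable is the corresponding output of the second part, with two additions. To each register we add its value from the first part, and to $z_{(I_0,1)}$ we add the output of the third part. The output of the network is $y=o_+-o_-$.

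We choose these copies of $\iota$ and $m$ accurately enough for two properties to hold. When layer $1$ sees $v=0$, we have $m(k_v,\Phi_i)=(1+\eta')\Phi_i$ on \eqref{e:dom}, with $|\eta'|\le\delta/10$. A value $1$ placed in any layer of the third part is high when it arrives in layer $L$.

In the initial state, every layer carries $x_0=r_0$ in the first part and the value $1$ in the third part. This requires two nonzero neurons in each layer, with values in $\FF$, and we set all other neurons to zero. The small rational number $r_0>0$ will be chosen last. It occurs only in $h(0)$, so the constants in the error estimates do not depend on it.

\medskip
\emph{Step 4. The evolution of the ring.} For fixed $j$, the values of layer $j+t\pmod L$ at the times $t=0,1,\ldots$ depend only on each other and on the input. We call this sequence a \emph{thread}. There are $L$ threads. Each of them sees every input symbol, and $y(t)$ is read from the one which is in layer $L$ at time $t$. It is therefore enough to prove the assertions for each thread, so we fix one.

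A \emph{pass} is a trip of the thread from layer $L$ back to layer $L$. We call it \emph{active} if it starts at a time $t\ge n$. In any other pass, and in the incomplete pass with which the thread may begin, $k_v$ is exactly zero. By \eqref{e:exact}, the second part then contributes exactly zero, whatever the value of $\Phi$.

Consequently, until the first active pass the registers evolve only by the first part, and the output of the thread is zero. The first active pass starts at a time in $[n,n+L)$. At that time $z_{(I_0,1)}$ is high, and all other $z_a$ and both $o_\pm$ vanish. In particular, the system is ready for $I_0$ with tolerance $0$.

During an active pass the input is $(0,0)$. By \eqref{e:exact} and \eqref{e:gate}, the first part then maps $x$ to $x+O(|x|^2)$. Since the gains are at most $2$, the factor $1+\eta'$ keeps all the perturbations within $\delta$. So each active pass performs one step of \eqref{e:x}--\eqref{e:o}, for suitable $K$ and $r_*$.

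\medskip
\emph{Step 5. The accumulated error.} We mark a sequence of \emph{stages} along the thread. For $k\le n$, stage $k$ is time $k$, and we regard the first stack as containing the $k$ symbols read so far. Stage $n+1$ is the start of the first active pass. Stage $n+1+i$ is the end of the $i$-th cycle of the program.

At stage $k$, let $r_k$ be the value of $x_0$. Let $S_j$ be the true content of stack $j$, and let $H_j\le k$ be its height. Define
\[
E_k=\max_{1\le j\le p}\ \beta^{-H_j}\Big|\frac{x_j}{x_0}-\code(S_j)\Big|.
\]

\emph{Claim.} If $r_0$ is small enough, then at every stage
\begin{equation}\label{e:inv}
E_k\le\frac1{10},\qquad |x|\le3r_k,\qquad (\rho/2)^kr_0\le r_k\le\lambda^{-1}(2\lambda)^kr_0.
\end{equation}
Moreover, for $k\ge n+1$ the system is ready, with tolerance $r_k^{1/2}$, for the first instruction in the cycle of the correct state.

We have $E_0=0$, and \eqref{e:inv} holds at stage $0$. Assume the claim up to stage $k$, and write $r=r_k$. Note that $r\le r_0/\lambda$ is small.

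If $k<n$, then \eqref{e:read} gives
\[
r_{k+1}=\lambda r+O(r^2),\qquad \frac{x_1}{x_0}\mapsto\beta\,\frac{x_1}{x_0}+g(1+w_k)+O(r).
\]
This is a push of $w_k$ with error $O(r)$, and the other registers stay zero. If $k=n$, then fewer than $L$ applications of $\iota$ change the registers by $O(r^2)$.

Let $k>n$. Since $E_k\le1/10$, the exact execution of the cycle from the current registers takes the correct branches, and every tested value has modulus at least $r/5$. Throughout this exact execution, $|x|\le5r$ and $x_0\ge\rho r$. Errors of size $O(r^{5/4})$ therefore leave the hypotheses of Proposition \ref{p:instr} satisfied. We apply that proposition to the boundedly many instructions of the cycle, always with the same $r$. The cycle ends after $O(\log(1/r))$ passes, with the exact result up to an error $O(r^{5/4})$. In particular, $r_{k+1}=\rho r+O(r^{5/4})$, and each ratio $x_j/x_0$ undergoes the correct stack operation with error $O(r^{1/4})$. The final tolerance is $r^{3/4}\le r_{k+1}^{1/2}$.

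Thus $r_{k+1}/r_k$ lies in $[\rho/2,2\lambda]$, except for $k=n$, when it lies in $[1/2,2]$. This gives the bounds on $r_{k+1}$.

An exact push multiplies the error of a ratio by $\beta$ and increases the height by one. An exact pop divides it by $\beta$ and decreases the height by one. Neither changes the weighted error, so in all three cases
\begin{equation}\label{e:E}
E_{k+1}\le E_k+C_1\beta^{-(k+1)}r_k^{1/4},
\end{equation}
where $C_1$ does not depend on $k$, $w$ or $r_0$. By \eqref{e:rates} and \eqref{e:inv},
\[
E_{k+1}\le C_1\beta^{-1}(r_0/\lambda)^{1/4}\sum_{i\ge0}2^{-i}\le\frac1{10}
\]
for small $r_0$. It follows that $|x_j|\le2.41\,r_{k+1}$ for $0\le j\le p$. The registers $\bar x_j$ and $\tau$ are zero up to stage $n+1$. At later stages, $\bar x_j=x_j+O(r^{5/4})$ and $\tau=O(r^{5/4})$. Hence $|x|\le3r_{k+1}$, and the claim is proved.

\medskip
\emph{Step 6. The time and the output.} We now fix $r_0$. By \eqref{e:inv}, $\log(1/r_k)=O(k+1)$. So stage $k$ is reached by time $O((k+1)^2)$.

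By Proposition \ref{p:instr}, $|z_{(I_\pm,1)}|\le1/8$ until the program moves to $I_\pm$. Until then, \eqref{e:o} gives $|o_\pm|\le\delta$. Once $z_{(I_\pm,1)}$ is high, \eqref{e:o} gives $o_\pm\ge1-\delta$ after every later pass. At all times $-\delta\le o_\pm\le1+\delta$, so the trajectory stays in \eqref{e:dom}.

If $\mathcal M$ accepts, the program never reaches $I_-$, and it reaches $I_+$ at a stage $k=O(n+T+1)$. Hence $y\ge-2\delta$ at all times, and $y\ge1-2\delta$ from time $C(n+T+1)^2$ on. Rejection is symmetric. If $\mathcal M$ does not halt, then $|y|\le2\delta$ at all times.
\end{proof}

We record two consequences.

\begin{cor}\label{c:rational}
Let $\sigma$ be $\tanh$, the logistic function $1/(1+e^{-x})$, $\arctan$, softplus, SiLU, GELU, or a polynomial of degree at least two with rational coefficients. Then Theorem \ref{t:main} holds with rational parameters.
\end{cor}

\begin{proof}
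For the first six functions, $\sigma'(0)$ equals $1,\frac14,1,\frac12,\frac12,\frac12$ respectively, so we can take $\theta_0=0$ and $\FF=\QQ$. For a polynomial, any rational $\theta_0$ with $\sigma'(\theta_0)\ne0$ works.
\end{proof}

\begin{cor}
Let $\sigma\in C^2(\RR)$. Recurrent networks with activation $\sigma$ decide every language of $\mathrm P$ in polynomial time if and only if $\sigma$ is not affine.
\end{cor}

\begin{proof}
If $\sigma$ is not affine, we apply Theorem \ref{t:main}. If $\sigma$ is affine, then on words of length two the output at any fixed time is an affine function of the two bits. Hence $y_{00}(t)+y_{11}(t)=y_{01}(t)+y_{10}(t)$ for all $t$, and no network decides parity.
\end{proof}

\section{Polynomial time computation}\label{s:classes}

For the upper bounds, the activation itself must be easy to compute.

\begin{ass}\label{A:2}
The function $\sigma$ is Lipschitz on $\RR$. Given a dyadic number $\xi$ and an integer $k\ge1$, one can compute $\sigma(\xi)$ within $2^{-k}$ in time polynomial in $k$ and in the length of $\xi$.
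\end{ass}

\begin{thm}\label{t:classes}
Let $\sigma$ satisfy Assumptions \ref{A:1} and \ref{A:2}.
\begin{enumerate}
\item The languages decided in polynomial time by recurrent networks with activation $\sigma$ and real parameters are exactly those of $\mathrm{P/poly}$.
\item If $\theta_0$ can be chosen with $\sigma'(\theta_0)$ rational, then the languages decided in polynomial time with rational parameters are exactly those of $\mathrm P$.
\end{enumerate}
In particular, both statements hold for $\tanh$ and for the logistic function.
\end{thm}

\begin{proof}
The upper bounds follow from the truncation argument of \cite{SS94}, which we recall. Since $\sigma$ is Lipschitz, there is a constant $D$ such that $|h(t)|\le D^{t+1}$ and each step multiplies an error in the state by at most $D$. To compute $y(t)$ within $1/4$, it is therefore enough to know $O(t+1)$ bits of each parameter and to work with $O(t+1)$ bits. By Assumption \ref{A:2}, this takes time polynomial in $t$. We take $t$ equal to the polynomial time bound of the network, when $|y(t)|\ge3/4$ and the sign of $y(t)$ is the answer. The bits of rational parameters can be computed, and those of real parameters can be supplied as advice.

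The lower bound in the second statement is Theorem \ref{t:main} with $\FF=\QQ$. For the first statement we take $\FF=\RR$ and, as in \cite{SS94}, store the advice in a real number. Consider a language in $\mathrm{P/poly}$. Let $A$ be the infinite binary string obtained by concatenating self-delimiting encodings of its advice strings for the lengths $0,1,2,\ldots$. There is a polynomial $Q$ with nonnegative integer coefficients such that the advice for length $n$ can be read from the first $Q(n)$ symbols of $A$. The series defining $\alpha=\code(A)$ converges. Codes of infinite strings satisfy the same recursion and lie in the same two intervals as before.

We give the stack machine an extra stack $j$ and a move which loads $A$ into it. In part (b) of the cycle, this move is the admissible assignment $\bar x_j:=\rho\alpha x_0$. On an input of length $n$, the machine first runs for at least $Q(n)$ steps and then loads $A$. It pops at most $Q(n)$ symbols to find its advice, and then it runs the polynomial time algorithm for the language.

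In Step 5 we change only the meaning of $H_j$ for this stack. If the load ends at stage $k$, we set $H_j=k$, and we decrease $H_j$ by one at every later pop. Since $k\ge Q(n)$, the number $H_j$ always lies between $0$ and the index of the current stage. The load creates an error $O(r_{k-1}^{1/4})$ in the ratio $x_j/x_0$, so \eqref{e:E} remains valid. The rest of the proof of Theorem \ref{t:main} is unchanged, and the network decides the language in polynomial time.
\end{proof}

\section{Extensions and Comments}

Applied to an efficient universal machine, Theorem \ref{t:main} gives a single $\tanh$ network with rational parameters which runs every program with polynomial slowdown. For this network it is undecidable whether the output on a given word ever exceeds $1/2$.

The margin in Definition \ref{d:accept} ensures that no computational power is hidden in an exact comparison of real numbers. For a Lipschitz activation, the argument of Section \ref{s:classes} shows that $O((n+T+1)^2)$ bits of precision are enough to obtain the answer. Some growth of the precision is necessary, since bounded networks subject to a fixed amount of noise recognize only regular languages \cite{MO}.

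Our conventions differ from those of \cite{SS95} in two respects. The initial state is a fixed nonzero vector. Also, the output may take intermediate values before it settles, although it never moves by more than $1/4$ towards the wrong answer.

We have not tried to optimize the number of neurons or the constant $C$, and the values given by the proof are very large. The quadratic slowdown comes from amplifying a signal of size $e^{-O(k)}$ at the $k$-th simulated step. We do not know whether a $\tanh$ network with a fixed output margin can simulate Turing machines in linear time.

\end{document}
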